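# Short Proofs of Entropy Power Bounds on Variance for Unimodal Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chung, Sadler and Hero bounded variance by a multiple of the entropy power $e^{2h}$ for three classes of unimodal densities. We give short, self-contained proofs of all three bounds. For a density that is $c$-Lipschitz on the real line and vanishes outside an interval of length $2s$, comparison with triangles gives $\mathrm{Var}(X)\le L^2e^{2h}/(6e)$, where $L=cs^2$. The argument uses no approximation, symmetry or unimodality. It yields both of their theorems on Lipschitz densities and replaces their exponential constants by a quadratic one. Their bound for finite mixtures of generalized Gaussians with a common mean is obtained along the original outline, with a two-line proof of the reverse mean inequality on which it rests. Finally, for Lipschitz densities that are unimodal, with $s$ measured from the mode, we show that the best constant has order $L/\log L$ as $L\to\infty$.

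*Index Terms:* differential entropy, variance, unimodal density, Lipschitz density, Specht ratio.

## I. Introduction

This paper gives elementary proofs of upper bounds on variance in terms of differential entropy. For a real random variable $X$ with density $p$ and mean $m$, write

$$\mathrm{Var}(X)=\mathbb E(X-m)^2,\qquad h(p)=-\mathbb E\log p(X).$$

The inequalities of interest have the form

$$\frac{e^{2h(p)}}{2\pi e}\le \mathrm{Var}(X)\le C\,e^{2h(p)}. \tag{1}$$

The left inequality is classical and needs only finite variance [2, Theorem 8.6.6]. Indeed, let $\varphi$ be the Gaussian density with the mean and variance of $X$. Then $\log t\le t-1$ gives

$$h(p)-\tfrac12\log\bigl(2\pi e\,\mathrm{Var}(X)\bigr)=\mathbb E\log\frac{\varphi(X)}{p(X)}\le0.$$

From now on we discuss only upper bounds. These require an assumption on $p$, because moving two disjoint bumps apart increases the variance and leaves the entropy unchanged.

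The most studied assumption is log-concavity. Bobkov and Madiman [3] showed that $C$ can then be an absolute constant. The optimal constant was found by Madiman, Nayar and Tkocz [4] in the symmetric case, and by Melbourne, Nayar and Roberto [5] in general. Chung, Sadler and Hero [1] treated three classes that contain densities which are not log-concave:

- mixtures of generalized Gaussians with a common mean;
- symmetric unimodal Lipschitz densities with bounded support;
- asymmetric unimodal Lipschitz densities with bounded support.

Most of the work in [1] concerns the Lipschitz classes. A symmetric density is approximated there by a mixture of uniform densities. The errors in variance and entropy are estimated, the mixing weights are bounded, and a limit is taken. An asymmetric density is then cut at its mode into two halves, each half is reflected, and the results are recombined using an estimate for the ratio of their variances.

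Our main point is that all of these steps can be dropped. Under each point of the graph of a Lipschitz density there is a triangle, and its area bounds the entropy from below. Over the whole graph there is another triangle, which bounds the second moment from above. Dividing one bound by the other proves both Lipschitz theorems of [1], with smaller constants. For mixtures we keep the outline of [1], which is already short. We prove the inequality of Specht [6] that is quoted there, and we take all the constants from a single integral.

The ingredients have earlier sources. The enclosing triangle appears in [1, Remark 4], and an inscribed triangle at the mode appears in [1, Appendix F]. Our pointwise estimate is Glaeser's inequality [7], applied to the distribution function. Expressing entropy through the uniform variable $F(X)$ is a standard device; see [8] and [3, Section II]. The resulting entropy bound, Lemma 3, belongs to a known family, and we claim no priority for it. The inequalities of Lutwak, Yang and Zhang [9] include its analogue for Rényi entropy of order two. Li, Mederski and Zeng [10] prove the analogue in which $\sqrt p$ is Lipschitz, in every dimension, by rearrangement. The chord argument for Specht's inequality is the Mond–Pečarić method; see [11]. None of these results is assumed below.

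Section II states the results. Section III treats mixtures. Section IV contains the proof for Lipschitz densities and can be read independently of Section III. Section V determines the optimal order of the constant in the unimodal case, and Section VI concludes.

*Notation:* Logarithms are natural, $0\log0=0$, and $t_+=\max\{t,0\}$. A density is unimodal with mode $b$ if it is nondecreasing to the left of $b$ and nonincreasing to the right. The Specht ratio is

$$M(r)=\frac{(r-1)\,r^{1/(r-1)}}{e\log r}\quad(r>1),\qquad M(1)=1.$$

With $\lambda=(\log r)/(r-1)\in(0,1)$, we have $M(r)=e^{\lambda-1}/\lambda$. Since $\lambda\le e^{\lambda-1}\le1$,

$$1\le M(r)\le\frac{r-1}{\log r}\qquad(r>1). \tag{2}$$

## II. Statement of Main Results

### A. Mixture Densities

Let $p=\sum_{i=1}^n\alpha_ip_i$, where $\alpha_i>0$ and $\sum_i\alpha_i=1$. Denote the variance of $p_i$ by $\sigma_i^2$, and put $r=\max_{i,j}\sigma_i^2/\sigma_j^2$.

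**Theorem 1** ([1, Theorem 1]). *Suppose that $p_i(x)\propto e^{-\beta_i|x-m|^{\theta_i}}$ with $\beta_i,\theta_i>0$ and a common center $m$. Then*

$$\mathrm{Var}(X)\le M(r)\prod_{i=1}^nA(\theta_i)^{-\alpha_i}\,e^{2h(p)},\qquad A(\theta)=\frac{4\,\Gamma(1/\theta)^3e^{2/\theta}}{\theta^2\,\Gamma(3/\theta)}. \tag{3}$$

*Remark 1:* The proof uses only the common mean and the values of $e^{2h(p_i)}/\sigma_i^2$. Uniform components centered at $m$ are therefore allowed as well, with $12$ in place of $A(\theta_i)$. This gives [1, Corollary 2] without a limiting argument.

### B. Lipschitz Densities with Bounded Support

Now let $p$ be a density such that, for some $c,s>0$ and $b\in\mathbb R$,

$$|p(x)-p(y)|\le c|x-y|\ \text{ for all }x,y\in\mathbb R,\qquad p=0\ \text{ outside }[b-s,b+s]. \tag{4}$$

Put $L=cs^2$. This quantity is unchanged by translating or rescaling $X$.

**Theorem 2.** *If $p$ satisfies (4) and has mean $m$, then $L\ge1$ and*

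$$\mathrm{Var}(X)+(m-b)^2\le\frac{L^2}{6e}\,e^{2h(p)}. \tag{5}$$

*Equality holds when $L=1$.*

**Corollary 1** ([1, Theorems 2 and 3]). *Let $p$ be a unimodal density with mean $m$ that is $c$-Lipschitz on $\mathbb R$.*

*(a) If $p$ is symmetric with support $[m-s,m+s]$, then*

$$\mathrm{Var}(X)\le\frac{cs^2e^{cs^2}}{24}\,e^{2h(p)}.$$

*(b) If $p$ has mode $b$ and support $[b-s_l,b+s_r]$, and $s=\max\{s_l,s_r\}$, then*

$$\mathrm{Var}(X)\le\frac{cs^2e^{cs^2}M\bigl(128(cs^2)^4\bigr)}{6}\,e^{2h(p)}-(m-b)^2.$$

*Remark 2:* Condition (4) makes $p$ vanish at the ends of its support. The Lipschitz hypothesis is used in this same sense in [1]; see Remark 4 and Appendices D and E there. It cannot be restricted to pairs of points inside the support. A uniform density would then qualify for every $c>0$, and (a) would fail as $c\to0$.

The next result is not needed for Corollary 1. It shows how much more unimodality gives when $L$ is large.

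**Theorem 3.** *If $p$ satisfies (4), has mean $m$, and is unimodal with mode $b$, then*

$$\mathrm{Var}(X)+(m-b)^2\le M(L)\,e^{2h(p)}. \tag{6}$$

*For each $L>e$ there is a symmetric unimodal density satisfying (4), with $b=0$, $s=1$ and $c=L$, for which*

$$\mathrm{Var}(X)\ge\frac{L}{24e^2\log L}\,e^{2h(p)}. \tag{7}$$

By (2), the best constant therefore has order $L/\log L$ as $L\to\infty$, in both the symmetric and the asymmetric unimodal class.

## III. Variance Bound for Mixture Densities

### A. Two Elementary Facts

**Lemma 1.** *If $q(x)\propto e^{-\beta|x-m|^\theta}$ with $\beta,\theta>0$, and $q$ has variance $\sigma^2$, then $e^{2h(q)}=A(\theta)\sigma^2$.*

*Proof:* The ratio $e^{2h(q)}/\sigma^2$ is invariant under translation and scaling, so take $m=0$ and $\beta=1$. The substitution $t=|x|^\theta$ gives

$$I_k:=\int_{\mathbb R}|x|^ke^{-|x|^\theta}dx=\frac2\theta\,\Gamma\Bigl(\frac{k+1}\theta\Bigr)\qquad(k\ge0).$$

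Thus $\sigma^2=I_2/I_0$ and $h(q)=\log I_0+I_\theta/I_0=\log I_0+1/\theta$. Hence $e^{2h(q)}/\sigma^2=I_0^3e^{2/\theta}/I_2=A(\theta)$. ∎

**Lemma 2** (Specht [6]). *If a random variable $Y$ takes values in $[a,ra]$, with $a>0$ and $r\ge1$, then $\mathbb EY\le M(r)\,e^{\mathbb E\log Y}$.*

*Proof:* We may assume $a=1$ and $r>1$. On $[1,r]$ the logarithm lies above its chord, so $\log Y\ge\lambda(Y-1)$ with $\lambda=(\log r)/(r-1)$. Using $e^{t-1}\ge t$,

$$M(r)\,e^{\mathbb E\log Y}\ge\frac{e^{\lambda-1}}{\lambda}\,e^{\lambda(\mathbb EY-1)}=\frac{e^{\lambda\mathbb EY-1}}{\lambda}\ge\mathbb EY.\qquad∎$$

### B. Proof of Theorem 1

The components share their mean, so $\mathrm{Var}(X)=\sum_i\alpha_i\sigma_i^2$. Concavity of $-t\log t$ gives $\sum_i\alpha_ih(p_i)\le h(p)$. Apply Lemma 2 to a variable that equals $\sigma_i^2$ with probability $\alpha_i$, and then apply Lemma 1:

$$\mathrm{Var}(X)\le M(r)\prod_i\sigma_i^{2\alpha_i}=M(r)\prod_i\Bigl(\frac{e^{2h(p_i)}}{A(\theta_i)}\Bigr)^{\alpha_i}\le M(r)\prod_iA(\theta_i)^{-\alpha_i}\,e^{2h(p)}.\qquad∎$$

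## IV. Variance Bound for Lipschitz Densities with Bounded Support

### A. A Lower Bound on Entropy

**Lemma 3.** *A density $p$ that is $c$-Lipschitz on $\mathbb R$ satisfies $e^{2h(p)}\ge e/c$.*

*Proof:* Let $F$ be the distribution function. For $t\ge0$ we have $p(x\pm t)\ge p(x)-ct$. So the mass on each side of $x$ is at least $\int_0^{p(x)/c}(p(x)-ct)\,dt=p(x)^2/(2c)$. In other words,

$$p(x)^2\le 2c\min\{F(x),1-F(x)\}. \tag{8}$$

Since $F$ is continuous, $F(X)$ is uniform on $[0,1]$, and hence so is $U=2\min\{F(X),1-F(X)\}$. Therefore

$$2h(p)=-\mathbb E\log p(X)^2\ge-\mathbb E\log(cU)=1-\log c.\qquad∎$$

### B. Proof of Theorem 2 and Corollary 1

Because $p$ vanishes at $b\pm s$, it lies under a triangle:

$$p(x)\le c\,(s-|x-b|)_+. \tag{9}$$

Integrating (9) gives $1\le L$. Integrating it against $(x-b)^2$ and using Lemma 3 gives

$$\mathrm{Var}(X)+(m-b)^2=\mathbb E(X-b)^2\le2c\int_0^st^2(s-t)\,dt=\frac{L^2}{6c}\le\frac{L^2}{6e}\,e^{2h(p)}.$$

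This is (5). If $L=1$, both sides of (9) have integral one, so $p$ is the triangle. Then (8) and (9) are identities, and equality holds throughout. Theorem 2 is proved.

For Corollary 1, use $L\le e^{L-1}$, $e^2>4$ and $M\ge1$:

$$\frac{L^2}{6e}\le\frac{Le^L}{6e^2}\le\frac{Le^L}{24}\le\frac{Le^L\,M(128L^4)}{6}.$$

Part (a) is now (5) with $b=m$, and part (b) is (5) with $b$ the mode. ∎

*Remark 3:* The proof of (b) in [1] applies (a), with Lipschitz constant $c$, to the two reflected and renormalized halves of $p$. For a half of mass $\beta$, the constant inherited from $p$ is $c/(2\beta)$, which exceeds $c$ when $\beta<1/2$. The argument above avoids this step and confirms (b) as stated.

## V. Optimal Order of the Constant for Unimodal Densities

### A. Proof of the Upper Bound in Theorem 3

Take $b=0$. Unimodality implies $|x|p(x)\le1$, since $p\ge p(x)$ between $0$ and $x$. Also, (8) implies $p(x)^2\le c$. Hence $Y=\max\{X^2,1/c\}$ satisfies $Y\le p(X)^{-2}$, and so $\mathbb E\log Y\le2h(p)$. Since $L\ge1$, the variable $Y$ takes values in $[1/c,L/c]$. By Lemma 2,

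$$\mathbb EX^2\le\mathbb EY\le M(L)\,e^{\mathbb E\log Y}\le M(L)\,e^{2h(p)}.\qquad∎$$

### B. A Matching Example

We use a Lipschitz version of the two-scale example in [1, Section IV]. The triangular density $T_a(x)=(a-|x|)_+/a^2$ has Lipschitz constant $a^{-2}$, variance $a^2/6$ and entropy $\frac12+\log a$. Given $L>e$, let

$$p=(1-\varepsilon)T_a+\varepsilon T_1,\qquad a=L^{-1/2},\qquad\varepsilon=\frac1{\log L}.$$

This density is symmetric, unimodal, $L$-Lipschitz and supported on $[-1,1]$. Its variance is at least $\varepsilon/6$.

For any finite mixture, $p\ge\alpha_ip_i$ gives

$$h(p)=-\sum_i\alpha_i\int p_i\log p\le\sum_i\alpha_ih(p_i)-\sum_i\alpha_i\log\alpha_i.$$

With two components, $-\sum_i\alpha_i\log\alpha_i\le\log2$. Therefore

$$2h(p)\le1-(1-\varepsilon)\log L+\log4=\log\frac{4e^2}{L}.$$

Together with $\mathrm{Var}(X)\ge1/(6\log L)$, this proves (7). ∎

## VI. Conclusion and Future Directions

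Both Lipschitz theorems of [1] follow from two estimates, $e^{2h(p)}\ge e/c$ and $\mathbb E(X-b)^2\le cs^4/6$, each obtained by comparison with a triangle. The mixture theorem follows from concavity of entropy, one Gamma integral and the chord of the logarithm. For unimodal densities satisfying (4) with mode $b$, the best constant in (1) is $1/(6e)$ at $L=1$ and has order $L/\log L$ for large $L$. We have not determined its exact value for $L>1$.
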